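# Mistake Lower Bounds for a Family of Weight-Shrinking Linear Classifiers and Their Application to Online Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Many online classifiers handle irrelevant features by following each additive update with a step that shrinks or removes small weights. Such algorithms are not rotationally invariant, so the classical lower bounds for additive updates do not apply to them. We study how much they can gain against an adversary, for deterministic learners and $n$ features with values in $[-1,1]$. For convex shrinkage, which includes L1 and elastic net updates, we show that every adaptive choice of step sizes and thresholds can be forced to make $\Omega(n/\gamma^2)$ mistakes when one feature determines the label with a sufficiently small margin $\gamma$. This matches the bound of the unregularized Perceptron. Hard thresholding can solve the same problem with $O(\gamma^{-2}\log(n/\gamma))$ mistakes, but this advantage does not extend to all sparse targets. For every fixed $\delta>0$, any learner that follows nonnegative additive steps with magnitude-monotone shrinkage can be forced to make $n^{1-\delta}$ mistakes on a target whose sparsity and inverse margin are polylogarithmic in $n$. We apply these results to the regularized passive-aggressive algorithms of Shen and Dietterich.

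**Keywords:** Classification, online learning, feature selection, L1 regularization, lower bounds.

## 1 Introduction

In applications such as text categorization, a classifier receives thousands of candidate features, and only a few of them may matter. When instances arrive in a stream, a popular design keeps one weight vector, adds a multiple of the current instance, and then pushes the small weights towards zero [3, 4, 10, 17]. The hope is that the learner will pay little for the irrelevant features.

Shen and Dietterich [15] developed this design for passive-aggressive learning [1]. They proved that their L2-regularized algorithms are rotationally invariant. Ng [13] had shown that such algorithms can need a number of instances linear in the number $n$ of features. Shen and Dietterich therefore introduced an algorithm with an L1 norm constraint. They also analyzed the removal of small weights after each update and suggested the elastic net [20] as a next step. For dense instances, however, their error bounds remain at least linear in $n$, while those of Winnow and the $p$-norm algorithms are logarithmic [12, 6]. It is natural to ask whether a better analysis, better parameters, or a better shrinking rule could close this gap.

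In this paper, we show that none of these closes it in the worst case. We consider deterministic learners, adversarial sequences, and features in $[-1,1]$. The learner may retune itself in every iteration, using the whole history and unlimited computation.

We first study convex shrinkage, which covers L1, L2, and elastic net regularization. When one feature determines the label with margin $\gamma\le 2^{-11}$, the optimal mistake bound in this family is $\Theta(n/\gamma^2)$. Thus the best tuning improves on the Perceptron bound by at most a constant factor.

We then turn to feature removal. A simple update that discards small weights learns one relevant feature with a number of mistakes logarithmic in $n$. Our most general result shows the limit of this effect. It allows any nonnegative step size, followed by any rule that shrinks smaller weights proportionally at least as much as larger ones. For each fixed integer $d\ge7$ and all large $n$, every such learner can be forced to make $n^{1-6/d}$ mistakes. The target has at most $(\ln n)^d$ relevant features and margin at least $(\ln n)^{-d}$, so a $p$-norm algorithm makes only polylogarithmically many mistakes on the same sequence.

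Section 2 defines the learners and discusses earlier work. Section 3 proves the three bounds, and Section 4 applies them to the algorithms of [15]. We close with some open problems.

## 2 Online Algorithms and Irrelevant Features

In iteration $t$, the learner chooses a weight vector $\mathbf w_t\in\mathbb R^n$. It then receives an instance $\mathbf x_t\in[-1,1]^n$ with label $y_t\in\{-1,+1\}$. We write $\mathbf z_t=y_t\mathbf x_t$ and count a *mistake* when $\mathbf w_t\cdot\mathbf z_t\le0$. Our constructions specify only $\mathbf z_t$, so the labels can be arbitrary.

A sequence has *margin* $\gamma$ if some target $\mathbf u$ with $\|\mathbf u\|_1=1$ satisfies $\mathbf u\cdot\mathbf z_t\ge\gamma$ for all $t$. The features with $u_j\ne0$ are *relevant*. On such a sequence, the Perceptron makes at most $n/\gamma^2$ mistakes [14]. The $p$-norm algorithm with $p=2\ln n$ makes $O(\gamma^{-2}\ln n)$ mistakes [6].

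We consider two families of deterministic learners. A **shrinkage learner** starts at $\mathbf w_1=\mathbf 0$. After each instance it chooses $\tau_t\ge0$, forms $\mathbf a=\mathbf w_t+\tau_t\mathbf z_t$, and sets

$$
w_{t+1,j}=\lambda_ja_j,\qquad\text{where }\lambda_j\ge0\ \text{ and }\ |a_j|<|a_l|\Rightarrow\lambda_j\le\lambda_l. \tag{2.1}
$$

The factors $\lambda_j$ may change in every iteration, and weights of equal magnitude may be treated differently. Examples include weight decay, keeping a fixed number of largest weights [17], and the truncation rule of [10]. Another is the *soft threshold* $S_\theta(a)=\operatorname{sign}(a)\max\{|a|-\theta,0\}$, applied to each coordinate.

A **convex shrinkage learner** has fewer shrinking rules but more freedom elsewhere. It keeps a state $\mathbf v_t$, with $\mathbf v_1=\mathbf 0$. To obtain $\mathbf w_t$, it computes $S_{\theta_t}(\mathbf v_t)$ for some $\theta_t\ge0$ and may then remove any number of entries of smallest magnitude. After the instance, it chooses arbitrary real numbers $c_t,\tau_t$ and a convex nondecreasing function $f_t:[0,\infty)\to[0,\infty)$ with $f_t(0)=0$. It sets

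$$
v_{t+1,j}=\operatorname{sign}(a_j)f_t(|a_j|),\qquad \mathbf a=c_t\mathbf v_t+\tau_t\mathbf z_t. \tag{2.2}
$$

This family contains gradient steps followed by projection onto an L1 ball [3] or by a soft threshold [4]. It also contains L1-regularized Euclidean dual averaging [19], which thresholds only for prediction.

The closest earlier result is due to Kivinen, Warmuth, and Auer [8]. They proved a mistake lower bound linear in $n$ for algorithms whose weights are an initial vector plus a linear combination of the instances. Related bounds cover kernel methods and rotationally invariant algorithms [18, 2, 13, 5]. Thresholding violates these assumptions, and Warmuth and Vishwanathan [18] observed that constraints alone can take a learner out of the span. Regret lower bounds are known for unconstrained Euclidean updates with a fixed preconditioner [11] and for projected gradient descent with standard step sizes [7]. These do not cover adaptive shrinking rules. On the positive side, streaming L1 methods have logarithmic dependence on $n$ under suitable statistical assumptions [16].

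Our arguments rest on a difference of scale. Suppose that a good classifier gives equal influence to one word and to a large group of nearly synonymous words. The weights within the group must then be tiny. A step large enough to change the weight of the single word destroys what was learned about the group. A step small enough to preserve the group makes almost no progress on the word.

## 3 Mistake Bounds for Weight-Shrinking Linear Classifiers

We first treat convex shrinkage. We then show that feature removal escapes this bound, and finally we prove a bound that it cannot escape.

### 3.1 Online Learning with Convex Shrinkage.

The following theorem holds even if the learner is told which feature is relevant.

THEOREM 3.1. *Let $n\ge16$ and $0<\gamma\le2^{-11}$. For every convex shrinkage learner, there is a sequence with one relevant feature and margin $\gamma$ on which it makes at least $2^{-27}n/\gamma^2$ mistakes.*

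The idea is to hide the relevant feature behind a weighted average of irrelevant ones. Let

$$
P=\left\lfloor\frac{n-2}{3}\right\rfloor,\qquad \phi=2^{12}\gamma,\qquad \eta=\frac{\phi^2}{2P}.
$$

Then $P\ge n/4\ge4$, $\phi\le2$, and $\eta\le1/2$. We use a relevant feature with index $0$, an irrelevant *anchor* feature $A$, and $P$ *triples* of irrelevant features. Any remaining features are always zero.

In this subsection we drop the index $t$. We write $v_0,w_0,z_0$ for the relevant coordinates and $\mathbf v,\mathbf w,\mathbf z$ for the vectors on the anchor and triples. Let $\sigma_j=1$ if $v_j\ge0$ and $\sigma_j=-1$ otherwise, so that $\boldsymbol\sigma\cdot\mathbf w=\|\mathbf w\|_1$. Products such as $\boldsymbol\sigma\mathbf h$ and absolute values of vectors are coordinatewise. Define the seminorm

$$
N(\mathbf g)=\min_{a\in\mathbb R}\|\mathbf g-a\mathbf w\|_1 .
$$

A *decoy* is a vector $\mathbf h\ge\mathbf 0$ on the anchor and triples, with total weight $1/2$, whose entries on each triple have the form

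$$
\frac m3\left(1+\frac12\cos\omega_r\right),\qquad \omega_r=\omega+\frac{2\pi r}{3},\quad r=0,1,2. \tag{3.3}
$$

Each triple has its own *mass* $m$ and *angle* $\omega$. Its entries sum to $m$ and lie in $[m/6,m/2]$. A decoy *covers* the state if $|v_0|\le\mathbf h\cdot|\mathbf v|$.

LEMMA 3.1. *Suppose that the decoy $\mathbf h$ covers the state, every triple has mass at least $1/(8P)$, and $N(\boldsymbol\sigma\mathbf h)\ge8\gamma$. Then there is an instance with $z_0=\gamma$ on which the learner makes a mistake and after which $\mathbf h$ still covers the state.*

*Proof.* We first find a vector $\mathbf g$ satisfying

$$
|\mathbf g|\le\mathbf h,\qquad \mathbf g\cdot\mathbf v=v_0,\qquad N(\mathbf g)\ge4\gamma. \tag{3.4}
$$

On each triple, choose a nonzero vector orthogonal to the restrictions of $\mathbf v$ and $\boldsymbol\sigma$. Scale it so that its entries are bounded in magnitude by those of $\mathbf h$, with equality somewhere. Together with $e_A=0$, these pieces form a vector $\mathbf e$ with $\|\mathbf e\|_1\ge1/48$.

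Since $\boldsymbol\sigma\cdot\mathbf e=0$, we have $\|\mathbf e-a\mathbf w\|_1\ge|a|\|\mathbf w\|_1$. We also have $\|\mathbf e-a\mathbf w\|_1\ge\|\mathbf e\|_1-|a|\|\mathbf w\|_1$. Adding the two gives $N(\mathbf e)\ge1/96\ge8\gamma$.

Because $\mathbf h$ covers the state, $v_0=\kappa\,\mathbf h\cdot|\mathbf v|$ for some $\kappa\in[-1,1]$. Both vectors

$$
\mathbf g_\pm=\kappa\,\boldsymbol\sigma\mathbf h\pm(1-|\kappa|)\mathbf e
$$

satisfy the first two conditions of Eq 3.4. Applying the triangle inequality to their half-sum and half-difference gives

$$
\max_\pm N(\mathbf g_\pm)\ge8\gamma\max\{|\kappa|,1-|\kappa|\}\ge4\gamma .
$$

Thus one of them satisfies all three conditions.

By the duality of the L1 and maximum norms, there is a vector $\boldsymbol\zeta$ with $\|\boldsymbol\zeta\|_\infty\le1$, $\boldsymbol\zeta\cdot\mathbf w=0$, and $\boldsymbol\zeta\cdot\mathbf g\ge4\gamma$. Set

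$$
z_0=\gamma,\qquad \mathbf z=\frac{\gamma(1+\boldsymbol\sigma\cdot\mathbf g)}{\boldsymbol\zeta\cdot\mathbf g}\,\boldsymbol\zeta-\gamma\boldsymbol\sigma .
$$

Since $\|\mathbf g\|_1\le1/2$, we have $\|\mathbf z\|_\infty\le3/8+\gamma\le1$. Also, $\mathbf g\cdot\mathbf z=z_0$.

The learner's margin on this instance is $\gamma(w_0-\|\mathbf w\|_1)$. If $w_0\ne0$, covering implies that some irrelevant feature has $|v_j|\ge2|v_0|>0$. This feature survives both the threshold and the removal, so $|w_j|\ge|w_0|$. In every case the margin is nonpositive.

Finally, for any $c$ and $\tau$, the vector in Eq 2.2 satisfies $a_0=\mathbf g\cdot\mathbf a$. Hence $|a_0|\le\mathbf h\cdot|\mathbf a|$. Since $f(0)=0$ and $\sum_jh_j\le1$, monotonicity and Jensen's inequality give

$$
f(|a_0|)\le\sum_jh_jf(|a_j|).
$$

This says that $\mathbf h$ covers the new state. ∎

The learner can respond by aligning its weights with the decoy. The next lemma moves the decoy away at a very small cost.

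LEMMA 3.2. *Let $\mathbf h$ be a decoy whose triples have masses in $[1/(8P),1/(4P)]$. There is a decoy $\mathbf h'$ with $\mathbf h'\cdot|\mathbf v|\ge\mathbf h\cdot|\mathbf v|$ and $N(\boldsymbol\sigma\mathbf h')\ge8\gamma$, in which the mass of each triple is either unchanged or multiplied by $1-\eta$.*

The proof is given in the Appendix. It turns the angles by $\pm\phi$, which moves the decoy by order $\gamma$ but loses only order $\gamma^2$. The loss is recovered by moving mass to the anchor, whose weight is larger than those of the affected triples by a factor of order $P$.

*Proof of Theorem 3.1.* Start with weight $1/4$ on the anchor and mass $1/(4P)$ on each triple. This decoy covers the zero state. In each iteration, apply Lemma 3.2 and then Lemma 3.1. For $T=\lfloor1/(2\eta)\rfloor$ iterations, every mass remains at least $(1-\eta T)/(4P)\ge1/(8P)$, so both lemmas apply. Every iteration is a mistake. Since $P/\phi^2\ge1$,

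$$
T=\left\lfloor\frac P{\phi^2}\right\rfloor\ge\frac{P}{2\phi^2}\ge\frac{n}{2^{27}\gamma^2}.\qquad∎
$$

The Perceptron is a convex shrinkage learner, so the theorem is tight in both $n$ and $\gamma$. We have not optimized the constants. For small $\gamma$, the number of mistakes far exceeds the dimension.

### 3.2 The Effect of Removing Features.

Theorem 3.1 allows features to be removed for prediction. Removing them from the stored vector is not a convex operation, and it makes an exponential difference.

Let $H$ set to zero every entry of magnitude less than $1$. Consider the shrinkage learner that sets $\mathbf w_2=H(\mathbf z_1/\gamma)$ and afterwards updates only on mistakes, by

$$
\mathbf w_{t+1}=H\!\left(\frac{\mathbf w_t+\gamma\mathbf z_t}{1+\gamma^2}\right). \tag{3.5}
$$

THEOREM 3.2. *On every sequence with one relevant feature and margin $\gamma\in(0,1]$, this learner makes at most $1+2\gamma^{-2}\ln(n/\gamma^2)$ mistakes.*

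*Proof.* By symmetry, assume that the relevant coordinate of every $\mathbf z_t$ is at least $\gamma$. Its weight is at least $1$ in $\mathbf w_2$, and Eq 3.5 preserves this property.

A zero weight remains zero under Eq 3.5, because $\gamma<1+\gamma^2$. There are at most $\|\mathbf w_t\|_2^2$ nonzero weights. Summing over these coordinates, a mistake gives

$$
\|\mathbf w_{t+1}\|_2^2\le\frac{\|\mathbf w_t\|_2^2+2\gamma\,\mathbf w_t\cdot\mathbf z_t+\gamma^2\|\mathbf w_t\|_2^2}{(1+\gamma^2)^2}\le\frac{\|\mathbf w_t\|_2^2}{1+\gamma^2}.
$$

After $m$ mistakes we therefore have $1\le(n/\gamma^2)(1+\gamma^2)^{-(m-1)}$. The result follows from $\ln(1+\gamma^2)\ge\gamma^2/2$. ∎

### 3.3 Online Learning with Arbitrary Shrinkage.

Theorem 3.2 might suggest that a well-chosen shrinking rule can compete with Winnow on all sparse targets. The following theorem rules this out.

THEOREM 3.3. *Fix an integer $d\ge7$, and let $n$ be sufficiently large in terms of $d$. For every shrinkage learner, there is a sequence with at most $(\ln n)^d$ relevant features and margin at least $(\ln n)^{-d}$ on which it makes at least $n^{1-6/d}$ mistakes.*

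We arrange the features in levels of increasing size. Progress on one level will erase progress on the larger levels, which must then be learned again. The recursion is in the spirit of the Klee–Minty example for the simplex method [9].

For an integer $k\ge d$, let

$$
M=16k,\qquad L=M^{d-4},\qquad \varepsilon=\frac1{8kL}=2M^{3-d}.
$$

For $i=1,\dots,k$, *level* $i$ consists of $L$ disjoint *groups* of $M^i$ features each. We list the groups in a fixed order, level by level, beginning with level $1$.

The *lower half* of a group consists of the half of its features with the smallest current signed weights, with ties broken arbitrarily. The *instance of a group* $G$ at level $i$ has

$$
z_j=\begin{cases}1&\text{if $j$ is in the lower half of }G,\\ -\varepsilon&\text{if $j$ is in a level greater than }i,\\ 0&\text{otherwise.}\end{cases} \tag{3.6}
$$

A group is *safe* if the current weights have positive margin on its instance. The adversary always presents the instance of the last unsafe group, and it stops when all groups are safe. Thus every iteration is a mistake. The *level of an iteration* is the level of the presented group.

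The *median* of $2r$ numbers will mean the $r$-th smallest. Let $m_G$ be the median weight in $G$. Let $\mu_i$ be the median of the $L$ values $m_G$ at level $i$. We first show that safe levels have very different scales.

LEMMA 3.3. *If a group $G$ at level $i$ and all groups after it are safe, then $m_G>0$, and $m_G>M^{j-i-1}\mu_j>0$ for all $i<j\le k$.*

*Proof.* We use backward induction over the groups. We also prove that the total weight of $G$ is at least $M^im_G/2$.

Let $W_j$ be the total weight of level $j>i$. By induction, every group at that level has a positive median and positive total weight. At least $L/2$ of these medians are at least $\mu_j$. Thus $W_j\ge LM^j\mu_j/4>0$.

Let $Q$ be the total weight of the lower half of $G$. Since $G$ is safe,

$$
\frac{M^i}{2}m_G\ge Q>\varepsilon\sum_{j>i}W_j\ge0 .
$$

Hence $m_G>0$, and the total weight of $G$ is at least $Q+M^im_G/2$. Keeping one term of the sum gives

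$$
m_G>\frac{\varepsilon L}{2}M^{j-i}\mu_j=M^{j-i-1}\mu_j.\qquad∎
$$

Next we show that shrinkage cannot help a group to catch up with the following level.

LEMMA 3.4. *Let $G$ be a group at level $i<k$, and let $0\le\rho<1$. If $\mu_{i+1}\ge0$ and $m_G\le\rho\mu_{i+1}$ hold for the vector $\mathbf a$ in Eq 2.1, then they also hold for $\mathbf w_{t+1}$.*

*Proof.* Let $\mu$ be the value of $\mu_{i+1}$ for $\mathbf a$. If $\mu=0$, the claim follows because no entry changes to the opposite sign.

Otherwise, let $\lambda=\min\{\lambda_l:a_l\ge\mu\}$. Every entry that is at least $\mu$ becomes at least $\lambda\mu$. A positive entry $a_j\le\rho\mu$ has $\lambda_j\le\lambda$, and a nonpositive entry remains nonpositive. So every entry that is at most $\rho\mu$ becomes at most $\rho\lambda\mu$. Taking medians, the new weights satisfy $\mu_{i+1}\ge\lambda\mu\ge0$ and $m_G\le\rho\lambda\mu$. ∎

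Thus the learner has to catch up through its additive steps. We now charge these steps to the damage that they cause.

LEMMA 3.5. *If the adversary stops after $T$ iterations, then $T\ge M^{k-5k/d-d+1}$.*

*Proof.* An iteration at level $i$ *resets* a level $j$, where $i<j\le k$, if $\varepsilon\tau_t\ge\mu_j$. Here $\mu_j$ is measured before the step. The step subtracts $\varepsilon\tau_t$ from every weight at level $j$. After the iteration, therefore, at least $L/2$ groups at that level have $m_G\le0$.

We regard the initialization as the only reset of level $1$. We also say that every iteration resets a fictitious level $k+1$. Let $B_j$ be the number of resets of level $j$. Then $B_1=1$, and $B_j\le T$ for $j\ge2$.

Fix $i\le k+1-d$. In an iteration $t$ at level $i$, all groups at greater levels are safe, so $\mu_{i+1}>0$. Define the relative step $s_t=\tau_t/\mu_{i+1}$, and let

$$
\Sigma_i=\sum_{t\text{ at level }i}\min\{1,2s_t\}.
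$$

We will bound $\Sigma_i$ from above and from below.

For the upper bound, consider an iteration at level $i$. Let $j$ be the smallest index in $\{i+d,\dots,k+1\}$ that it resets. We claim that $\min\{1,2s_t\}\le M^{i+d-j}$. This is immediate if $j=i+d$. Otherwise level $j-1$ is not reset. Applying Lemma 3.3 to the groups at level $i+1$ gives

$$
\varepsilon\tau_t<\mu_{j-1}<M^{i+3-j}\mu_{i+1}.
$$

Since $2/\varepsilon=M^{d-3}$, the claim follows. Summing over the iterations, we get

$$
\Sigma_i\le\sum_{j=i+d}^{k+1}M^{i+d-j}B_j. \tag{3.7}
$$

For the lower bound, fix a reset of level $i$ and a group $G$ at that level with $m_G\le0$ just after it. From that moment on, let $t_1(G)$ be the first time at which all groups after $G$ are safe. Let $t_2(G)$ be the first time at which $G$ and all groups after it are safe. Both times exist because the adversary stops.

Before $t_1(G)$, only groups after $G$ are presented, and their instances vanish on $G$. So at time $t_1(G)$ we still have $m_G\le0$, while $\mu_{i+1}>0$.

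During $[t_1(G),t_2(G))$, only $G$ and groups after it are presented. Let $\rho$ be the running sum of $2s_t$ over the iterations at level $i$ in this interval. We claim that, as long as $\rho<1$,

$$
\mu_{i+1}\ge0\qquad\text{and}\qquad m_G\le\rho\mu_{i+1}. \tag{3.8}
$$

By Lemma 3.4, it suffices to check the additive steps. A step at a level greater than $i$ leaves $m_G$ unchanged and does not decrease $\mu_{i+1}$. Now consider a step at level $i$ with relative size $s$, where $\rho+2s<1$. Let $\mu$ be the previous value of $\mu_{i+1}$. After the step,

$$
m_G\le(\rho+s)\mu,\qquad \mu_{i+1}=(1-\varepsilon s)\mu>0.
$$

Since $\varepsilon(\rho+2s)\le1$, we have $\rho+s\le(\rho+2s)(1-\varepsilon s)$. This proves Eq 3.8.

At time $t_2(G)$, Lemma 3.3 gives $m_G>\mu_{i+1}>0$. Hence $\rho$ must have reached $1$, and the interval contributes at least $1$ to $\Sigma_i$.

These intervals are disjoint. For one reset, if $G'$ comes after $G$, then $t_2(G')\le t_1(G)$. A further reset of level $i$ requires an iteration at a smaller level. That can occur only when all groups at levels $i,\dots,k$ are safe, by which time all the preceding intervals have ended. Thus

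$$
\Sigma_i\ge\frac L2B_i. \tag{3.9}
$$

Let $b_j=M^{-j}B_j$. Using Eqs. 3.7 and 3.9, we obtain

$$
b_i\le2M^4\sum_{j=i+d}^{k+1}b_j\le M^5\max_{i+d\le j\le k+1}b_j .
$$

Start at $i=1$ and apply this inequality repeatedly. After at most $k/d$ applications, we reach an index $j\ge k+2-d$, where $b_j\le TM^{d-k-2}$. Therefore $M^{-1}=b_1\le M^{5k/d}\,TM^{d-k-2}$, which is the stated bound. ∎

*Proof of Theorem 3.3.* Let $k$ be the largest integer with $(16k)^{k+d}\le n$. As $n$ grows, $M^k=n^{1-o(1)}$ and $M=o(\ln n)$. The construction uses at most $2LM^k\le n$ features, and we set the others to zero.

By Lemma 3.5, the adversary either never stops or runs for at least $n^{1-5/d-o(1)}$ iterations. For large $n$, we can therefore keep its first $\lceil n^{1-6/d}\rceil$ instances, all of which are mistakes.

It remains to find a sparse target for this fixed sequence. From each group, draw $r=\lfloor8\ln n\rfloor+1$ features independently and uniformly. Let $\mathbf u$ be the average of the $kLr$ corresponding unit coordinate vectors, so that $\|\mathbf u\|_1=1$.

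Fix an iteration. By Hoeffding's inequality, the probability that fewer than $r/4$ draws lie in the lower half of the presented group is at most $e^{-r/8}<1/n$. There are at most $n$ iterations, so some choice of draws avoids all these events. For that choice, Eq 3.6 gives

$$
\mathbf u\cdot\mathbf z_t\ge\frac1{4kL}-\varepsilon=\varepsilon\ge(\ln n)^{-d}
$$

for every $t$. The number of relevant features is at most $kLr\le M^{d-3}\ln n\le(\ln n)^d$. ∎

On this sequence, the $p$-norm algorithm makes $O((\ln n)^{2d+1})$ mistakes. The Perceptron is itself a shrinkage learner and makes at most $n(\ln n)^{2d}$. Thus the limiting exponent $1$ in the theorem is the best possible.

## 4 Application to Regularized Passive-Aggressive Learning

The objective-regularized, L2-norm constrained, and soft-margin updates of Shen and Dietterich all have the form $(\mathbf w_t+\tau_t\mathbf z_t)/Z_t$, with $\tau_t\ge0$ and $Z_t\ge1$ [15, Lemmas 3.1, 3.2, and 5.1]. Their L1-norm constrained update is the case $\alpha=\alpha'=0$ of the elastic net problem

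$$
\begin{aligned}
\mathbf w_{t+1}=\arg\min_{\mathbf w}\ &\tfrac12\|\mathbf w-\mathbf w_t\|_2^2+\tfrac\alpha2\|\mathbf w\|_2^2+\alpha'\|\mathbf w\|_1\\
\text{subject to }\ &\mathbf w\cdot\mathbf z_t\ge1\ \text{ and }\ \|\mathbf w\|_1\le\beta,
\end{aligned} \tag{4.10}
$$

where $\alpha,\alpha'\ge0$.

LEMMA 4.1. *If Problem 4.10 is feasible, its solution is $S_\theta(\mathbf w_t+\tau\mathbf z_t)/(1+\alpha)$ for some $\tau,\theta\ge0$.*

*Proof.* The constraints are polyhedral, so Lagrange multipliers $\tau,\nu\ge0$ exist. With $\theta=\alpha'+\nu$, the KKT conditions give

$$
\mathbf w_t+\tau\mathbf z_t\in(1+\alpha)\mathbf w+\theta\,\partial\|\mathbf w\|_1 .
$$

Solving this coordinate by coordinate gives the stated form. ∎

All of these algorithms therefore belong to both of our families, even if their parameters change in every iteration.

Theorem 3.2 of [15] bounds the mistakes of the norm-constrained algorithms by $R^2D^2/(1-2\mu\beta R^2)$. Here $R$ bounds $\|\mathbf x_t\|_2$, the targets have functional margin $1$ and norm $D\le\beta$, and $\mu$ bounds their drift. The sequence in our Theorem 3.1 meets these conditions with $R^2=n$, $D=1/\gamma$, and no drift. For these parameters, their bound is optimal up to a constant factor among all convex shrinkage learners whenever $2\mu\beta R^2\le1/2$. This includes the elastic net extension. It also includes the procedure in their experiments, which removes features only for prediction.

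Theorems 3.3 and 3.4 of [15] concern algorithms that remove the smallest weights from the stored vector. Removal sets the corresponding factors $\lambda_j$ to zero, so these algorithms are shrinkage learners. By our Theorem 3.3, no rule for deciding how much to remove can give a mistake bound of $n^{1-\delta}$ times a polynomial in $D$ and the number of relevant features, for any fixed $\delta>0$.

## 5 Conclusions And Further Work

Breaking rotational invariance by shrinking small weights is not enough to make an additive learner insensitive to irrelevant features in the worst case. For deterministic learners and small margins, convex shrinkage leaves the Perceptron bound unchanged up to a constant, even with one relevant feature. Feature removal is exponentially better in that case. With polylogarithmic sparsity and inverse margin, however, every shrinkage learner can be forced to make nearly linearly many mistakes.

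There are two natural directions for further work. First, Theorems 3.2 and 3.3 leave a gap between one relevant feature and polylogarithmically many. We do not know the best bound for shrinkage learners when the margin is constant and there are two or more relevant features.

Second, our sequences are built against a learner whose update combines one stored vector with the current instance. The proofs do not cover independent random instances, private randomization, separate learning rates for each feature, or refitting on all past instances. It would be interesting to know which of these changes are enough to give a thresholded Euclidean learner the mistake bound of Winnow.

## Appendix – Detailed Proof of Lemma 3.2

*Proof.* Let $\delta=8\gamma\le1/256$. If $N(\boldsymbol\sigma\mathbf h)\ge\delta$, take $\mathbf h'=\mathbf h$. Otherwise, choose $a$ with $\|\boldsymbol\sigma\mathbf h-a\mathbf w\|_1<\delta$, and put $\mathbf p=|a\mathbf w|$. Then $a\ne0$ and $\|\mathbf h-\mathbf p\|_1<\delta$. Since $h_A\ge1/4$, we have $p_A\ge3/16$.

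Call a triple *matched* if $|p_j-h_j|\le h_j/2$ for all three of its features. An unmatched triple of mass $m$ contributes at least $m/12$ to $\|\mathbf h-\mathbf p\|_1$. So the unmatched triples have total mass less than $12\delta<1/16$, and the matched triples have total mass at least $1/16$. On a matched triple,

$$
0<p_j\le\frac{3m}{4}\le\frac1{4P}\le\frac1{16}. \tag{A.1}
$$

We modify each matched triple in two stages. First, we replace its angle by $\omega+\phi$ or $\omega-\phi$. By Eqs. 3.3 and A.1, the decrease in $\mathbf h\cdot\mathbf p$, averaged over the two choices, is

$$
\frac m6(1-\cos\phi)\sum_{r=0}^2p_r\cos\omega_r\le\frac m6\cdot\frac{\phi^2}2\cdot\frac3{4P}=\frac{\eta m}8 .
$$

We choose a sign for which the decrease is at most this amount.

Second, we multiply the triple by $1-\eta$ and add $\eta m$ to the anchor. This increases $\mathbf h\cdot\mathbf p$ by at least $\eta m(3/16-1/16)=\eta m/8$. The resulting decoy $\mathbf h'$ therefore satisfies $(\mathbf h'-\mathbf h)\cdot\mathbf p\ge0$.

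Every modified coordinate has $p_j>0$. It was neither thresholded to zero nor removed, so $p_j=|a|(|v_j|-\theta)$, where $\theta$ is the current prediction threshold. The entries of $\mathbf h'-\mathbf h$ sum to zero. Hence

$$
(\mathbf h'-\mathbf h)\cdot|\mathbf v|=\frac{(\mathbf h'-\mathbf h)\cdot\mathbf p}{|a|}\ge0 .
$$

It remains to bound $N(\boldsymbol\sigma\mathbf h')$. The first stage moves a matched triple by L1 distance

$$
\frac m3\sin\frac\phi2\sum_{r=0}^2\left|\sin\left(\omega_r\pm\frac\phi2\right)\right|\ge\frac{m\phi}{2\pi}.
$$

Here we used $\sin(\phi/2)\ge\phi/\pi$ and the fact that the three squared sines sum to $3/2$. The second stage reduces the distance on the triple by at most $\eta m$ and adds $\eta m$ to the distance on the anchor. Summing over the matched triples gives

$$
\|\mathbf h'-\mathbf h\|_1\ge\frac{\phi}{32\pi}>4\delta. \tag{A.2}
$$

Suppose that $\|\boldsymbol\sigma\mathbf h'-a'\mathbf w\|_1<\delta$ for some $a'$. Taking inner products with $\boldsymbol\sigma$ shows that both $a\|\mathbf w\|_1$ and $a'\|\mathbf w\|_1$ differ from $1/2$ by less than $\delta$. Thus $\|(a-a')\mathbf w\|_1<2\delta$, and the triangle inequality gives $\|\mathbf h'-\mathbf h\|_1<4\delta$. This contradicts Eq A.2, so $N(\boldsymbol\sigma\mathbf h')\ge\delta$. ∎
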